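\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{asmp}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\re}{Re}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathcal H}
\newcommand{\OO}{\mathcal O}
\newcommand{\pt}{\partial_t}

\begin{document}
\title[Kelvin-Voigt damping vanishing at the boundary]{Sharp vanishing orders at the boundary for uniform stabilization by nonlinear Kelvin-Voigt damping in strictly convex domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the defocusing subcritical wave equation in a smooth bounded domain of $\R^n$, $n\ge2$, with a monotone Kelvin-Voigt feedback of linear growth at infinity. The viscosity $a$ is positive exactly outside a compact set, and a friction acts near the boundary of that set. We ask how fast $a$ may vanish with the distance $d$ to the outer boundary if the energy is to decay uniformly on bounded sets. Suppose that the outer boundary has positive principal curvatures and that the friction vanishes on it. If $a\asymp d^\beta$, uniform decay holds if and only if $\beta\le3$. It holds for all $a$ which are comparable to a function of $d$ and satisfy $d^\beta\lesssim a\lesssim d^\alpha$ if and only if $\beta\le\min\{3,2+2\alpha/3\}$. It holds for all bounded $a\gtrsim d^\beta$ if and only if $\beta\le2$. The sufficiency statements, and the whole of the last one, need no convexity. In particular, increasing the viscosity can destroy uniform decay.
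\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}
\subsection{Description of the problem}
This paper concerns the limits of uniform stabilization for the problem
\begin{equation}\label{P}
\left\{\begin{array}{ll}
\pt^2u-\Delta u-\dv\big(a(x)g(\nabla\pt u)\big)+\eta(x)\pt u+f(u)=0&\text{in }\Omega\times(0,\infty),\\
u=0&\text{on }\Gamma\times(0,\infty),\\
(u,\pt u)(0)=(u_0,u_1)\in\HH:=H^1_0(\Omega)\times L^2(\Omega),
\end{array}\right.
\end{equation}
studied by Ammari, Cavalcanti and Mansouri \cite{ACM}. Here $\Omega\subset\R^n$, $n\ge2$, is a bounded connected open set with $C^\infty$ boundary $\Gamma$. The next three assumptions cover the functions allowed in \cite{ACM} and are in force throughout.

\begin{asmp}\label{Af}
$f\in C^1(\R)$, $f(0)=0$ and, for some $p\ge1$ with $(n-2)p<n$,
$$|f'(s)|\le k_0(1+|s|)^{p-1},\qquad 0\le F(s):=\int_0^sf\le sf(s)\qquad(s\in\R).$$
\end{asmp}

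\begin{asmp}\label{Ag}
$g(\xi)=(g_i(\xi_i))_{1\le i\le n}$. Each $g_i$ is continuous and nondecreasing, $sg_i(s)>0$ for $s\ne0$, and $m_1s^2\le sg_i(s)\le m_2s^2$ for $|s|\ge1$, where $m_1>0$.
\end{asmp}

\begin{asmp}\label{Aa}
$a,\eta\in L^\infty(\Omega)$ are nonnegative. There is a nonempty compact set $A\subset\Omega$ such that $a=0$ on $A$, and $a$ has a positive lower bound on each compact subset of $\Omega\setminus A$. Moreover, $\eta\ge\eta_0>0$ on an open neighbourhood $\OO\Subset\Omega$ of $\partial A$.
\end{asmp}

We write $\|\cdot\|$ for the $L^2(\Omega)$ norm, and $X\asymp Y$ when $cY\le X\le CY$ with positive constants. The energy is
$$E_u(t)=\tfrac12\|\pt u(t)\|^2+\tfrac12\|\nabla u(t)\|^2+\int_\Omega F(u(t))\,dx.$$
We call \eqref{P} \emph{uniformly stable} if $\sup\{E_u(t):E_u(0)\le R\}\to0$ as $t\to\infty$, for every $R>0$.

Assumption \ref{Aa} allows $a$ to tend to zero at $\Gamma$. With $d(x)=\operatorname{dist}(x,\Gamma)$ and $0\le\alpha\le\beta$, we measure this by the condition
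\begin{equation}\label{pinch}
c\,d(x)^\beta\le a(x)\le C\,d(x)^\alpha\qquad\text{near }\Gamma .
\end{equation}
We say that $a$ is \emph{layered} if $a\asymp b(d)$ near $\Gamma$ for some measurable function $b$. We say that $\eta$ \emph{vanishes on} $\Gamma$ if $\eta(x)\to0$ as $d(x)\to0$. We call $\Omega$ \emph{strictly convex} if all principal curvatures of $\Gamma$ are positive.

\subsection{Previous results and methodology}
For frictional damping, uniform decay is governed by the geometric control condition of Bardos, Lebeau and Rauch \cite{BLR}. See Zuazua \cite{Zu} for semilinear equations. A Kelvin-Voigt damping behaves differently, because a sudden rise of the viscosity reflects waves. Liu and Liu \cite{LL} showed that a jump prevents exponential decay in one dimension, and Burq and Sun \cite{BS1} studied jumps in higher dimensions. For a string whose viscosity vanishes like a power at an interior point, see \cite{HLZ}. For regular coefficients, exponential decay was proved by Liu and Rao \cite{LR}, Burq \cite{Bu}, and Burq and Sun \cite{BS2}. The last paper assumes that $|\nabla a|\le C\sqrt a$ and that some set $\{a>\varepsilon\}$ meets every ray. In a strictly convex domain, this excludes every coefficient which vanishes on $\Gamma$.

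Another approach, used in \cite{CDT} and in the auxiliary problems of \cite{ACC}, combines the viscosity with a friction. This is the setting of \cite{ACM}, whose Theorem 3.1 asserts uniform stability of \eqref{P} with a rate of Lasiecka-Tataru type \cite{LT}. There $a$ is continuous up to $\Gamma$ and positive in the collar $\omega=\Omega\setminus A$, which is taken as the geometrically controlling region. The proof passes from the smallness of $\sqrt a\,\nabla\pt u$ and $\sqrt\eta\,\pt u$ to that of $\pt u$ in all of $\omega$. This follows from Poincar\'e's inequality if $a>0$ on $\Gamma$, and from Hardy's inequality if $a\ge c\,d^2$ near $\Gamma$.

Our purpose is to find how far that theorem extends. Suppose that $\Omega$ is strictly convex and that $\eta$ vanishes on $\Gamma$. For every admissible $f$ and $g$ we prove the following (Corollary \ref{cor}).
\begin{center}
\renewcommand{\arraystretch}{1.25}
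\begin{tabular}{l|l}
class of coefficients near $\Gamma$& all are uniformly stable if and only if\\ \hline
$a\asymp d^\beta$&$\beta\le3$\\
layered, satisfying \eqref{pinch}&$\beta\le\min\{3,\,2+2\alpha/3\}$\\
$a\ge c\,d^\beta$&$\beta\le2$
\end{tabular}
\end{center}
The ``if'' parts hold in every smooth domain, with the same kind of rate as in \cite{ACM}. The last equivalence also holds in every smooth domain.

For example, let $\Omega$ be the unit ball, $A=\{|x|\le\frac12\}$ and $\eta\in C_c^\infty(\Omega)$, and put
$$a(x)=(1-|x|^2)^\beta e^{-1/(|x|-1/2)}\qquad\text{for }|x|>\tfrac12 .$$
For $\beta=3$ the system is uniformly stable, although both coefficients vanish along all gliding rays. For $\beta=4$ it is not, even if $f=0$ and $g(\xi)=\xi$. So \cite[Theorem 3.1]{ACM} has to be read with a condition on $a$ at $\Gamma$. The table also shows that a stabilizing coefficient, equal to $d^3$ near $\Gamma$, can be increased to one which does not stabilize.

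The exponents have a simple origin. A wave of frequency $\lambda$, running along $\Gamma$ in a layer of width $\delta$ where $a\approx\delta^\beta$, loses energy at the rate $\lambda^2\delta^\beta$. Curvature confines such a wave to the width $\delta=\lambda^{-2/3}$, which gives the exponent $3$. The viscosity itself can confine it more tightly. If $a$ rises abruptly to $\delta^\alpha$ at distance $\delta$ from $\Gamma$, it forms an almost rigid wall, which absorbs energy at the rate $\lambda^{-3}\delta^{-3-\alpha}$. These two rates can be made small together when $\beta>2+2\alpha/3$.

The counterexamples combine Gaussian beams \cite{Ra} with the parabolic equation method for whispering gallery waves \cite{BB}. The Airy profile used for the exponent $3$ is classical. For the decay, we reduce a stationary estimate near $\Gamma$ to one dimension, in the spirit of the work on vanishing friction in \cite{BH,BZu,LeLe,DK}. To reach $2+2\alpha/3$ with no regularity of $a$, we use the total normal stress, elastic plus viscous, as a multiplier. We return to the evolution problem by the Fourier transform in time, as in \cite{BZw}, and by compactness and uniqueness, as in \cite{Zu,ACM}.

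Section 2 recalls the well-posedness. Section 3 proves the decay, and Section 4 constructs the counterexamples. The appendix states the known results that we use.

\section{Well-posedness of the problem}
The operator
$$\mathcal A(u,v)=\big(-v,\,-\dv(\nabla u+ag(\nabla v))+\eta v\big),$$
defined on the pairs in $H_0^1\times H_0^1$ which it maps into $\HH$, is maximal monotone \cite[Section 2]{ACM}. Its domain is dense, since for each $v\in H^1_0$ the admissible $u$ form a translate of $H^2\cap H^1_0$. By H\"older's inequality,
\begin{equation}\label{lip}
\|f(u)-f(w)\|\le C\|u-w\|_{L^{2p}}\qquad\text{on bounded subsets of }H^1_0,
\end{equation}
and the embedding $H^1_0\subset L^{2p}$ is compact. The theory of locally Lipschitz perturbations \cite[Theorem 7.2]{CEL} gives the following.

\begin{thm}[see \cite{ACM}]
Problem \eqref{P} has a unique mild solution $(u,\pt u)\in C([0,\infty);\HH)$, which depends continuously on the data. For data in $D(\mathcal A)$ it is \emph{regular}, that is, $(u,\pt u)\in W^{1,\infty}_{loc}([0,\infty);\HH)$, and
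\begin{equation}\label{en}
E_u(0)-E_u(T)=\int_0^T\!\!\int_\Omega a\,g(\nabla\pt u)\cdot\nabla\pt u+\eta|\pt u|^2\,dxdt .
\end{equation}
\end{thm}

By Assumption \ref{Ag}, for each $\rho>0$ there is $C_\rho$ such that
\begin{equation}\label{rho}
|\xi|^2+|g(\xi)|^2\le\rho+C_\rho\,\xi\cdot g(\xi)\qquad(\xi\in\R^n).
\end{equation}
We fix any concave increasing homeomorphism $\Psi$ of $[0,\infty)$ such that
\begin{equation}\label{Psi}
|\xi|^2+|g(\xi)|^2\le\Psi(\xi\cdot g(\xi)).
\end{equation}
One choice is $\Psi(y)=\inf_\rho(\rho+C_\rho y)$. Note that \eqref{Psi} forces $\Psi(y)\ge2y$.

\section{Uniform decay for problem \eqref{P}}
In this section $\Omega$ need not be convex.

\begin{thm}\label{decay}
Assume \eqref{pinch} and one of the following conditions:
\begin{itemize}
\item[(i)] $a$ is layered and $\beta\le\min\{3,2+2\alpha/3\}$;
\item[(ii)] $\beta\le\min\{3,2+\alpha/2\}$.
\end{itemize}
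Then \eqref{P} is uniformly stable. More precisely, there are $T>0$ and, for each $R>0$, a constant $L>0$ such that $E_u(0)\le R$ implies
$$E_u(t)\le S\Big(\frac tT-1\Big)\quad(t>T),\qquad S'+\mathcal R(S)=0,\quad S(0)=E_u(0),$$
where $\mathcal R=I-(I+\Psi^{-1}(L\,\cdot))^{-1}$. In particular, the decay is exponential on bounded sets if $sg_i(s)\asymp s^2$ on $\R$ for every $i$.
\end{thm}

The proof goes through a linear property of $(\Omega,a,\eta)$.

\medskip\noindent
\textbf{Property (H).} \emph{There are $C$ and $\tau_0\ge1$ such that, whenever $\tau\in\R$, $|\tau|\ge\tau_0$, and complex-valued $v\in H^1_0$, $h\in L^2$, $\sigma\in(L^2)^n$ satisfy
\begin{equation}\label{helm}
-\Delta v-\tau^2v=h+\dv(\sqrt a\,\sigma),
\end{equation}
one has $N^2\le CD$, where}
$$N^2=\|\nabla v\|^2+\tau^2\|v\|^2,\qquad D=\|h\|^2+\|\sigma\|^2+\tau^2\|\sqrt a\,\nabla v\|^2+\tau^2\|\sqrt\eta\,v\|^2 .$$

We begin with an estimate in one dimension.

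\begin{lemma}\label{oneD}
Let $I=(0,2\delta)$, $I'=(\delta,2\delta)$ and $\mu\in\R$. Suppose that $v,\Phi\in H^1(I)$ and $P,H,Q\in L^2(I)$ satisfy
$$v(0)=0,\qquad \Phi=v'+P,\qquad-\Phi'=\mu v+H+Q.$$
Then, with an absolute constant $C$,
\begin{multline*}
\int_I|v|^2\le C\int_{I'}|v|^2+C\int_I\big(\delta^2|P|^2+\delta^4|H|^2+\delta^2|Q||v|\big)\\
+C\,\mathbf 1_{\{\mu>\delta^{-2}\}}\,\delta^3\int_I|Q||\Phi| .
\end{multline*}
\end{lemma}

\begin{proof}
By scaling we may take $\delta=1$. Norms in this proof are in $L^2(0,2)$. Put $G=\|P\|^2+\|H\|^2+\int_I|Q||v|$. Let $0\le\chi\le1$ be Lipschitz with $\chi(2)=0$. Multiplying the last equation by $\chi^2\bar v$ gives
\begin{multline}\label{test1}
\|(\chi v)'\|^2-\mu\|\chi v\|^2\le\|\chi'v\|^2+\|P\|\big(\|(\chi v)'\|+\|\chi'v\|\big)\\+\|H\|\|\chi v\|+\int_I|Q||v| .
\end{multline}

If $\mu\le1$, take $\chi=\min\{1,2-r\}$. Since $\|\chi v\|^2\le4\pi^{-2}\|(\chi v)'\|^2$, the left side is at least $\frac12\|(\chi v)'\|^2$. Hence $\|\chi v\|^2\le C\int_{I'}|v|^2+CG$, as required.

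If $\mu>1$, take a fixed nonzero $\chi$ supported in $I'$, and put $e=|\Phi|^2+\mu|v|^2$. From \eqref{test1} and $\chi\Phi=(\chi v)'-\chi'v+\chi P$ we get
$$\min e\le C\int_I\chi^2e\le C\mu\int_{I'}|v|^2+CG .$$
The equations give $e'=-2\re\big((H+Q)\bar\Phi+\mu P\bar v\big)$. Therefore
$$\max e\le\min e+2\int_I|Q||\Phi|+C\big(\|H\|+\sqrt\mu\,\|P\|\big)(\max e)^{1/2}.$$
We absorb the last factor, use $\mu\|v\|^2\le2\max e$, and divide by $\mu>1$.
\end{proof}

\begin{lemma}\label{stat}
Under the hypotheses of Theorem \ref{decay}, Property (H) holds.
\end{lemma}

\begin{proof}
We may assume $\tau>0$ and, after increasing $\beta$ if necessary, $2\le\beta\le3$. Let $K\ge1$ be a constant to be fixed at the end. Constants denoted by $C$ do not depend on $K$. Put
$$\delta=K\tau^{-2/\beta}\quad\text{if }\beta<3,\qquad\delta=K^{-1/3}\tau^{-2/3}\quad\text{if }\beta=3 .$$
For $\tau\ge\tau_0(K)$ the number $\delta$ is as small as we wish, and
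\begin{equation}\label{scale}
\tau\delta\ge K,\qquad\tau^2\delta^3\le K^{-1},\qquad C_K^{-1}\le\tau^2\delta^\beta\le C_K .
\end{equation}
For a real Lipschitz function $\chi$, multiplication of \eqref{helm} by $\chi^2\bar v$ gives
\begin{equation}\label{test}
\|\nabla(\chi v)\|^2-\|v\nabla\chi\|^2-\tau^2\|\chi v\|^2=\re\int_\Omega\chi^2h\bar v-\sqrt a\,\sigma\cdot\nabla(\chi^2\bar v)\,dx .
\end{equation}
With $\chi=1$ we find $N^2\le C(\tau^2\|v\|^2+D)$. Since $\tau^2\int_\OO|v|^2\le CD$, it remains to estimate $\tau v$ in three regions.

\smallskip
\emph{Step 1: the elastic region.} Take $\chi_1\in C_c^\infty(\operatorname{int}A)$ equal to $1$ near $A\setminus\OO$. Use \eqref{test} with a cut-off supported in $\OO\cap\operatorname{int}A$ and equal to $1$ near $\operatorname{supp}\nabla\chi_1$. It shows that $\int_{\operatorname{supp}\nabla\chi_1}|\nabla v|^2\le CD$. Since $a=0$ on $A$, the function $V=\chi_1v$ is in $H^2$, and $h_1=-\Delta V-\tau^2V$ satisfies $\|h_1\|^2\le CD$. Integration by parts gives
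$$\|\nabla V\|^2=\re\int_\Omega h_1\Big(x\cdot\nabla\bar V+\frac n2\bar V\Big),\qquad\tau^2\|V\|^2=\|\nabla V\|^2-\re\int_\Omega h_1\bar V .$$
With Poincar\'e's inequality, these identities yield $\tau^2\int_{A\setminus\OO}|v|^2\le CD$.

\smallskip
\emph{Step 2: the viscous region away from $\Gamma$.} Choose $0\le\chi\le1$ with $|\nabla\chi|\le C/\delta$, vanishing on a fixed neighbourhood of $A$ and on $\{d\le\delta/2\}$, and equal to $1$ on $\{d\ge\delta\}\setminus(A\cup\OO)$. On its support $a\ge c\,\delta^\beta$, so $\|\chi\nabla v\|^2\le C_KD$. By \eqref{test} and \eqref{scale},
\begin{equation}\label{outer}
\tau^2\|\chi v\|^2\le2\|\chi\nabla v\|^2+C\delta^{-2}\|v\|^2+CD\le C_KD+CK^{-2}N^2 .
\end{equation}

\smallskip
\emph{Step 3: the layer $\mathcal L=\{d<2\delta\}$.} We use the normal coordinates $(r,y)$ of the appendix. Put $\Sigma=\sqrt a\,\sigma$. By \eqref{div}, equation \eqref{helm} becomes
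$$-\partial_r(\partial_rv+\Sigma_\nu)=(\Delta_\Gamma+\tau^2)v+\tilde h+\dv_\Gamma X+\dv_\Gamma Y,$$
where $\tilde h=h+\nabla\log J\cdot(\nabla v+\Sigma)$, $X=B\nabla_\Gamma v$ and $Y=\Sigma_\Gamma$. In $L^2(\mathcal L)$,
\begin{equation}\label{sizes}
\|\tilde h\|_{\mathcal L}^2\le C(D+N^2),\qquad\|X\|_{\mathcal L}\le C\delta N,\qquad\|\Sigma\|_{\mathcal L}^2\le C\delta^\alpha D .
\end{equation}
Let $(e_j)$ be a real orthonormal basis of $L^2(\Gamma)$ with $-\Delta_\Gamma e_j=\omega_j^2e_j$, $\omega_j\ge0$. Denote by $v_j,P_j,\tilde h_j$ the coefficients of $v,\Sigma_\nu,\tilde h$. Put $X_j=-\omega_j^{-1}\int_\Gamma X\cdot\nabla_\Gamma e_j$, with $X_j=0$ if $\omega_j=0$, and define $Y_j$ in the same way. The fields $\omega_j^{-1}\nabla_\Gamma e_j$ are orthonormal. Hence, for almost every $r$,
$$\sum_j|X_j|^2\le\|X\|_\Gamma^2,\qquad\sum_j|Y_j|^2\le\|Y\|_\Gamma^2,\qquad\sum_j\omega_j^2|v_j|^2=\|\nabla_\Gamma v\|_\Gamma^2 ,$$
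where $\|\cdot\|_\Gamma$ is the $L^2(\Gamma)$ norm. With $\Phi_j=v_j'+P_j$ and $\mu_j=\tau^2-\omega_j^2$ we have
$$-\Phi_j'=\mu_jv_j+\tilde h_j+\omega_jX_j+\omega_jY_j .$$
Call $j$ \emph{oscillating} if $\mu_j>\delta^{-2}$. For such $j$ we have $\omega_j<\tau$.

We apply Lemma \ref{oneD} to each $v_j$, multiply by $\tau^2$ and sum over $j$. The term $\tilde h_j$ is put in $H$. The term $\omega_jX_j$ is put in $H$ if $j$ is oscillating, and in $Q$ otherwise. By \eqref{sizes}, \eqref{scale} and $\beta\le2+\alpha$, the total contribution of $P_j$, $\tilde h_j$ and $X_j$ is at most
$$C\big(\tau^2\delta^{2+\alpha}D+\tau^2\delta^4(D+N^2)+\tau^4\delta^6N^2+\tau^2\delta^3N^2\big)\le C_KD+CK^{-1}N^2 .$$

In case (ii) we treat $\omega_jY_j$ like $\omega_jX_j$. Since $\tau^2\delta^{2+\alpha/2}\le C_K$, its contribution is at most
$$C\big(\tau^4\delta^{4+\alpha}D+\tau^2\delta^{2+\alpha/2}\sqrt D\,N\big)\le C_KD+K^{-1}N^2 .$$

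In case (i) we put $\omega_jY_j$ in $Q$ for every $j$. Its contribution is then at most
\begin{equation}\label{Yterm}
C(\tau^2\delta^2+\tau^3\delta^3)\int_0^{2\delta}\|\Sigma\|_\Gamma\|\nabla v\|_\Gamma\,dr+C\tau^3\delta^3\|\Sigma\|_{\mathcal L}^2 .
\end{equation}
Because $a\asymp b(r)$, the weight can be moved from one factor to the other:
$$\|\Sigma\|_\Gamma\|\nabla v\|_\Gamma\le C\sqrt{b(r)}\,\|\sigma\|_\Gamma\|\nabla v\|_\Gamma\le C\|\sigma\|_\Gamma\|\sqrt a\,\nabla v\|_\Gamma .$$
So the integral in \eqref{Yterm} is at most $CD/\tau$, and \eqref{Yterm} is at most
$$C\big(\tau\delta^2+\tau^2\delta^3+\tau^3\delta^{3+\alpha}\big)D\le C_KD .$$
Here we used $\tau\delta^2\le\tau^2\delta^3\le1$ and $\tau^3\delta^{3+\alpha}=(\tau^2\delta^{2+2\alpha/3})^{3/2}\le C_K$.

In both cases the remaining term $C\tau^2\int_{\{\delta<d<2\delta\}}|v|^2$ is bounded by \eqref{outer}. Together, the three steps give $N^2\le C_KD+CK^{-1}N^2$. We finish by fixing $K\ge2C$.
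\end{proof}

The next lemma is the observability inequality of \cite[Lemma 3.2]{ACM}, for a sufficiently large time.

\begin{lemma}\label{obs}
Assume (H). There is $T>0$ such that, for each $R>0$, all regular solutions with $E_u(0)\le R$ satisfy $E_u(0)\le C_R\,\mathcal D(u)$, where
$$\mathcal D(u)=\int_0^T\!\!\int_\Omega a\big(|\nabla\pt u|^2+|g(\nabla\pt u)|^2\big)+\eta|\pt u|^2\,dxdt .$$
\end{lemma}

\begin{proof}
Let $T\ge1$. Take $\theta\in C_c^\infty(0,T)$ with $0\le\theta\le1$, $\theta=1$ on $[T/3,2T/3]$, and $|\theta'|+|\theta''|\le C/T$. Then $w=\theta u$ solves $\pt^2w-\Delta w=h+\dv(\sqrt a\,\sigma)$, where
$$h=2\theta'\pt u+\theta''u-\theta(\eta\pt u+f(u)),\qquad\sigma=\theta\sqrt a\,g(\nabla\pt u).$$
Its Fourier transform $\hat w$ in time solves \eqref{helm} with data $\hat h,\hat\sigma$. For $|\tau|\ge\tau_0$ we apply (H). For $|\tau|\le\tau_0$, identity \eqref{test} with $\chi=1$ gives $N^2\le C(\|\hat w\|^2+\|\hat h\|^2+\|\hat\sigma\|^2)$. We integrate in $\tau$ and use Plancherel's theorem. All terms containing a derivative of $\theta$ are at most $CE_u(0)/T$. Since $\int_\Omega F(u)\le\|f(u)\|\|u\|$, we obtain
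$$\frac T3E_u(T)\le C\Big(\mathcal D(u)+\frac{E_u(0)}T+\int_0^T\|f(u)\|^2+\|u\|^2\,dt\Big),$$
with $C$ independent of $T$ and $R$. By \eqref{en}, $E_u(0)\le E_u(T)+\mathcal D(u)$. By \eqref{lip} and interpolation, $\|f(u)\|^2\le\rho E_u(0)+C_{\rho,R}\|u\|^2$ for each $\rho>0$. Fix $\rho$ small and $T>T_*+1$ large, where $T_*$ is given by Theorem \ref{ucp}. Then
\begin{equation}\label{lot}
E_u(0)\le C_R\Big(\mathcal D(u)+\int_0^T\|u\|^2dt\Big).
\end{equation}

Suppose that the lemma fails for some $R$. Then there are regular solutions $u_k$ with $0<\varepsilon_k^2:=E_{u_k}(0)\le R$ and $\mathcal D(u_k)/\varepsilon_k^2\to0$. Along a subsequence, $\varepsilon_k\to\varepsilon\ge0$, and $u_k/\varepsilon_k\to v$ weakly$^*$ in $L^\infty(0,T;H^1_0)\cap W^{1,\infty}(0,T;L^2)$ and strongly in $C([0,T];L^{2p})$. By \eqref{lot}, $v\ne0$.

Put $f_\varepsilon(s)=f(\varepsilon s)/\varepsilon$ and $f_0(s)=f'(0)s$. This function is continuous in $(\varepsilon,s)$. For $0\le\varepsilon\le\sqrt R$ it satisfies $sf_\varepsilon(s)\ge0$ and $|f_\varepsilon'(s)|\le C(1+|s|)^{p-1}$. Passing to the limit, we find
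$$\pt^2v-\Delta v+f_\varepsilon(v)=0,\qquad\pt v=0\text{ in }\OO,\qquad\nabla\pt v=0\text{ in }\Omega\setminus A .$$
Every component of $\Omega\setminus A$ meets $\OO$, so $\pt v=0$ in $\Omega\setminus A$. Since $f_\varepsilon(v)\in L^\infty(0,T;L^2)$, linear theory gives $(v,\pt v)\in C([0,T];\HH)$.

For $0<\ell<1$, the difference $v(\cdot+\ell)-v$ vanishes near $\Gamma$. On $(0,T-\ell)$ it solves a wave equation whose potential is bounded by $C(1+|v(t)|+|v(t+\ell)|)^{p-1}$. As $(n-2)p<n$, this potential lies in $L^\infty(0,T-\ell;L^q)$ for some $q>n$. By Theorem \ref{ucp} the difference is zero, so $v$ does not depend on time. Then $\|\nabla v\|^2+\int_\Omega f_\varepsilon(v)v=0$, and $v=0$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{decay}]
Let $u$ be regular. By \eqref{Psi}, \eqref{en} and Jensen's inequality for the measure $a\,dxdt$, we have $\mathcal D(u)\le C\Psi(E_u(0)-E_u(T))$. Lemmas \ref{stat} and \ref{obs} therefore give $L>0$ such that
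$$E_u(T)+\Psi^{-1}(LE_u(T))\le E_u(0).$$
The same holds on each interval $[kT,(k+1)T]$. By Lemma \ref{LTlem}, $E_u(kT)\le S(k)$. Since $E_u$ and $S$ are nonincreasing, the stated bound follows. It extends to mild solutions by density, because $\mathcal R$ is Lipschitz. Finally, $S$ is bounded by the solution starting from $R$, which tends to zero.
\end{proof}

\section{Lack of uniform decay for problem \eqref{P}}
We now give coefficients for which no fixed fraction of the energy is lost in any fixed time:
\begin{equation}\label{nodecay}
\sup\{E_u(T):E_u(0)\le R\}=R\qquad\text{for all }T,R>0 .
\end{equation}

\begin{thm}\label{neg}
Assume that $\eta$ vanishes on $\Gamma$.
\begin{itemize}
\item[(i)] If $\Omega$ is strictly convex and $a=o(d^3)$ as $d\to0$, then \eqref{nodecay} holds.
\item[(ii)] Let $0\le\alpha<3/2$ and $\beta>2+2\alpha/3$. There is a nondecreasing function $b\in C^\infty(0,\delta_0)$, with $b(0^+)=0$ and $r^\beta\le b(r)\le Cr^\alpha$, such that \eqref{nodecay} holds whenever $a=b(d)$ near $\Gamma$. Here $\Omega$ need not be convex.
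\end{itemize}
\end{thm}

\begin{corollary}\label{cor}
Fix $f,g,A,\eta$ as in Assumptions \ref{Af}--\ref{Aa}, with $\eta$ vanishing on $\Gamma$, and let $0\le\alpha\le\beta$.
\begin{itemize}
\item[(a)] If $\Omega$ is strictly convex and $a\asymp d^\beta$ near $\Gamma$, then \eqref{P} is uniformly stable if and only if $\beta\le3$.
\item[(b)] If $\Omega$ is strictly convex, then \eqref{P} is uniformly stable for all layered $a$ satisfying \eqref{pinch} if and only if $\beta\le\min\{3,2+2\alpha/3\}$.
\item[(c)] In any $\Omega$, problem \eqref{P} is uniformly stable for all $a$ with $a\ge c\,d^\beta$ near $\Gamma$ if and only if $\beta\le2$.
\end{itemize}
\end{corollary}

\begin{proof}
Sufficiency follows from Theorem \ref{decay}: use (i) for (a) and (b), and (ii) with $\alpha=0$ for (c). For $\beta>3$, necessity in (a) and (b) follows from Theorem \ref{neg}(i). If $2+2\alpha/3<\beta\le3$, then $\alpha<3/2$ and Theorem \ref{neg}(ii) applies. With $\alpha=0$ it also gives the necessity in (c).
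\end{proof}

The first lemma removes the nonlinearities from the proof of Theorem \ref{neg}. The stress $\sqrt a\,\sigma_k$ in it need not obey the constitutive law.

\begin{lemma}\label{comp}
Let $T>0$. Suppose that complex-valued functions $w_k\in C^2([0,T];H^1_0)$ satisfy
$$\pt^2w_k-\Delta w_k=h_k+\dv(\sqrt a\,\sigma_k),\qquad\|(w_k,\pt w_k)(0)\|_\HH\asymp1,$$
\begin{equation}\label{small}
\sup_{[0,T]}\|w_k\|^2+\int_0^T\|h_k\|^2+\|\sigma_k\|^2+\|\sqrt a\,\nabla\pt w_k\|^2+\|\sqrt\eta\,\pt w_k\|^2\,dt\to0 .
\end{equation}
Then the equality in \eqref{nodecay} holds for this $T$ and all $R>0$.
\end{lemma}

\begin{proof}
Let $0<R'<R$. After taking real or imaginary parts and multiplying by bounded constants, we may assume that $w_k,h_k,\sigma_k$ are real and $\frac12\|(w_k,\pt w_k)(0)\|_\HH^2=R'$. Multiplying the equation by $\pt w_k$ and using \eqref{small}, we get $\frac12\|(w_k,\pt w_k)(t)\|^2_\HH\to R'$ uniformly on $[0,T]$. By interpolation and \eqref{lip}, $\|f(w_k)\|\to0$ uniformly as well.

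Let $u_k$ be a regular solution of \eqref{P} whose data are within $1/k$ of those of $w_k$ in $\HH$. Then $E_{u_k}(0)\to R'$, so $E_{u_k}(0)\le R$ for large $k$. By \eqref{en} and \eqref{rho}, the functions $\sqrt a\,\nabla\pt u_k$, $\sqrt a\,g(\nabla\pt u_k)$ and $\sqrt\eta\,\pt u_k$ are bounded in $L^2(\Omega\times(0,T))$. The difference $y_k=u_k-w_k$ satisfies
\begin{align*}
\frac12\frac{d}{dt}\|(y_k,\pt y_k)\|_\HH^2={}&-\int_\Omega\big(\sqrt a\,g(\nabla\pt u_k)-\sigma_k\big)\cdot\sqrt a\,(\nabla\pt u_k-\nabla\pt w_k)\\
&-\int_\Omega\eta\,\pt u_k(\pt u_k-\pt w_k)-\int_\Omega(f(u_k)+h_k)\pt y_k .
\end{align*}
In the first two integrals, the terms involving only $u_k$ give a nonpositive contribution. The others tend to zero in $L^1(0,T)$ by \eqref{small}. Moreover, $\|f(u_k)\|\le\|f(w_k)\|+C_R\|\nabla y_k\|$. Gronwall's lemma gives $\|(y_k,\pt y_k)(T)\|_\HH\to0$. Hence $\liminf E_{u_k}(T)\ge R'$, and we let $R'\to R$.
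\end{proof}

Next we build waves that run along $\Gamma$. Fix $T>0$ and a unit speed geodesic $\gamma:[-1,T+1]\to\Gamma$. Let $\kappa(s)=W\gamma'(s)\cdot\gamma'(s)$ be its normal curvature. We use the coordinates $(s,z)$, the number $\ell$ and the beam $Z$ of Theorem \ref{gauss}. Fix a real nonzero function $\vartheta\in C_c^\infty(-\ell,\ell)$.

\begin{lemma}\label{beam}
Let $\lambda\to\infty$ along a sequence. Let $\delta$, $m$ and $r_1\in(0,r_0]$ depend on $\lambda$, with $\lambda\delta\to\infty$, $\lambda^2\delta^3\le1$ and $m=o(\lambda)$. Let $U(s,r)$ be smooth on $[-1,T+1]\times[0,r_1]$ and vanish at $r=0$ and $r=r_1$. Assume that, in $L^2(0,r_1)$ and uniformly in $s$, the norm of $U$ is $\asymp1$ and
\begin{gather}
r^j\partial_s^kU=O\big(\delta^j(\lambda\delta)^k\big),\qquad r^j\partial_rU=O(\delta^{j-1})\qquad(j,k=0,1,2),\label{Ub}\\
2i\lambda\partial_sU+\partial_r^2U+(m^2-2\lambda^2\kappa r)U=o(\lambda).\label{Ueq}
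\end{gather}
Put $\tau=\sqrt{\lambda^2+m^2}$ and
$$w=\lambda^{-1}e^{-i\tau t}\vartheta(s-t)Z(s,z)U(s,r),$$
extended by zero. Then $w\in C^2([0,T];H^1_0)$ and, uniformly on $[0,T]$,
\begin{gather}
\|w\|\le C/\lambda,\qquad\|(w,\pt w)\|_\HH\asymp1,\qquad\|\pt^2w-\Delta w\|_{L^2(\{d<r_1\})}\to0,\label{w1}\\
\|d^j\pt w\|+\lambda^{-1}\|d^j\nabla\pt w\|\le C\delta^j\qquad(0\le j\le2).\label{w2}
\end{gather}
If $\eta$ vanishes on $\Gamma$, then also $\|\sqrt\eta\,\pt w\|\to0$ uniformly.
\end{lemma}

\begin{proof}
At each time, $w$ is supported in a set where $(s,z,r)$ are coordinates, so it is well defined. The first two bounds in \eqref{w1}, and \eqref{w2} for integer $j$, follow from \eqref{Ub} and \eqref{Zb}. H\"older's inequality gives the other values of $j$. The assertion on $\eta$ follows from \eqref{w2}, since $\eta\le\varepsilon+C_\varepsilon d^2$ for every $\varepsilon>0$.

It remains to compute the wave operator. The errors below are in $L^2(dz\,dr)$, uniformly in $s$. By \eqref{Ub}, \eqref{Zb} and the properties of $B$ and $J$ stated in the appendix,
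\begin{align*}
(\Delta_\Gamma+\lambda^2)(ZU)&=2i\lambda Z\partial_sU+O(\lambda^{1/2}+\lambda^2\delta^2),\\
\dv_\Gamma\big(B\nabla_\Gamma(ZU)\big)&=-2\lambda^2\kappa r\,ZU+O(\lambda^{3/2}\delta+\lambda^2\delta^2),\\
\nabla\log J\cdot\nabla(ZU)&=O(\delta^{-1}+\lambda\delta),\\
\nabla s\cdot\nabla(ZU)&=i\lambda ZU+O(\lambda\delta).
\end{align*}
All these errors are $o(\lambda)$, because $\lambda\delta\to\infty$ and $\delta\le\lambda^{-2/3}$. The first three lines, \eqref{div} and \eqref{Ueq} give $(\Delta+\tau^2)(ZU)=o(\lambda)$. The fourth then gives
$$\lambda e^{i\tau t}(\pt^2-\Delta)w=2i(\tau-\lambda)\vartheta'(s-t)ZU+o(\lambda)=o(\lambda).\qedhere$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{neg}]
\emph{Case (i): confinement by curvature.} Take $\delta=\lambda^{-2/3}$, $m=0$ and $r_1=r_0$. Let $-\zeta$ be the first zero of the Airy function. Since $\kappa>0$, we can put
$$\Lambda(s)=(2\kappa(s))^{1/3},\qquad\phi(s,r)=(\Lambda/\delta)^{1/2}\operatorname{Ai}(\Lambda r/\delta-\zeta).$$
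Then $\phi(s,0)=0$ and
$$(\partial_r^2-2\lambda^2\kappa r)\phi=-\zeta\Lambda^2\delta^{-2}\phi,\qquad\partial_s\phi=\frac{\Lambda'}{\Lambda}\Big(r\partial_r+\frac12\Big)\phi .$$
Define
$$\Theta(s,r)=-\frac{\zeta}{2\lambda\delta^2}\int_0^s\Lambda^2+\lambda c_1(s)r^2,\qquad c_1=-\frac{\Lambda'}{2\Lambda}.$$
The first term of $\Theta$ cancels the eigenvalue, and the second cancels $\partial_s\phi$. Indeed, direct differentiation gives
$$(2i\lambda\partial_s+\partial_r^2-2\lambda^2\kappa r)(e^{i\Theta}\phi)=-\lambda^2(2c_1'+4c_1^2)\,r^2e^{i\Theta}\phi,$$
which is $O(\lambda^{2/3})$ in $L^2(dr)$. Let $U=\chi(r)e^{i\Theta}\phi$, where $\chi$ is a fixed cut-off equal to $1$ near $0$ and to $0$ near $r_0$. The rapid decay of the Airy function gives \eqref{Ub} and \eqref{Ueq}.

The function $w$ of Lemma \ref{beam} is smooth in $\Omega$, so $\|\pt^2w-\Delta w\|\to0$. For every $\varepsilon>0$ we have $a\le\varepsilon d^3+C_\varepsilon d^4$. By \eqref{w2},
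$$\|\sqrt a\,\nabla\pt w\|^2\le C\lambda^2(\varepsilon\delta^3+C_\varepsilon\delta^4)=C(\varepsilon+C_\varepsilon\delta).$$
Thus Lemma \ref{comp} applies with $\sigma_k=0$, for every $T$.

\medskip
\emph{Case (ii): confinement by a viscous wall.} After increasing $\alpha$ slightly if necessary, we may assume $\alpha>0$. Note that $\beta>2>\alpha$.

\emph{The coefficient.} Put $\delta_{k+1}=\delta_k^{\beta/\alpha}$, with $\delta_0<1/2$ so small that $\delta_{k+1}\le\delta_k/4$ for all $k$. Consider the nondecreasing step function equal to $\delta_k^\alpha=\delta_{k-1}^\beta$ on $[\delta_k,\delta_{k-1})$, $k\ge1$. It lies between $r^\beta$ and $r^\alpha$. We obtain $b$ by replacing its jump at $\delta_k$ with a smooth monotone transition on $[\delta_k-\delta_k^{\beta+1},\delta_k]$. Then $r^\beta\le b(r)\le(2r)^\alpha$ and
\begin{equation}\label{b}
\int_0^{\delta_k}b(r)\,dr\le2\delta_k^{\beta+1},\qquad b\ge\delta_k^\alpha\quad\text{on }[\delta_k,2\delta_k].
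\end{equation}
The hypotheses on $\alpha$ and $\beta$ allow us to fix $\theta$ with $1+\alpha/3<\theta<\frac12\min\{\beta,3\}$. We take $\delta=\delta_k$ and $\lambda=\delta^{-\theta}$, and let $k\to\infty$. Then
\begin{equation}\label{window}
\lambda\delta\to\infty,\qquad\varepsilon:=2\lambda^2\delta^3\to0,\qquad\lambda^2\delta^\beta\to0,\qquad\lambda^3\delta^{3+\alpha}\to\infty .
\end{equation}

\emph{The guided wave.} Let $\mu(e)$ be the first Dirichlet eigenvalue of $-\partial_\rho^2+e\rho$ on $(0,1)$, and let $\varphi(e,\rho)$ be the positive normalized eigenfunction. The eigenvalue is simple, so both are smooth in $e$ near $0$. Also $\mu(0)=\pi^2$. Take $r_1=\delta$, $m=\pi/\delta$ and $U=e^{i\Theta(s)}\phi(s,r)$, where
$$\phi=\delta^{-1/2}\varphi\big(\varepsilon\kappa(s),r/\delta\big),\qquad\Theta(s)=\frac1{2\lambda\delta^2}\int_0^s\big(\pi^2-\mu(\varepsilon\kappa)\big).$$
Both $\Theta'$ and $\Theta''$ are $O(\lambda\delta)$, so \eqref{Ub} holds. The left side of \eqref{Ueq} equals $2i\lambda e^{i\Theta}\partial_s\phi$, which is $O(\lambda\varepsilon)=o(\lambda)$. The sign of $\kappa$ plays no role.

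Let $w$ be given by Lemma \ref{beam}. For each $r<\delta$ we have $\|\nabla\pt w\|_\Gamma^2\le C\lambda^2/\delta$. By \eqref{b} and \eqref{window},
$$\|\sqrt a\,\nabla\pt w\|^2\le C\lambda^2\delta^\beta\to0 .$$

\emph{The force on the wall.} The normal derivative of $w$ jumps at $r=\delta$. For $\psi\in C_c^\infty(\Omega)$, Green's formula gives
\begin{equation}\label{green}
\int_\Omega\pt^2w\,\psi+\nabla w\cdot\nabla\psi=\int_{\{d<\delta\}}(\pt^2w-\Delta w)\psi+\int q\,\psi|_{r=\delta}\,dsdz .
\end{equation}
Here $q(t,s,z)$ is $\partial_rw|_{r=\delta^-}$ multiplied by the smooth area density. Put $q_1=\partial_sq-i\lambda q$. The formula for $w$, \eqref{Zb} and $\Theta'=O(\lambda\delta)$ give
$$\|q\|_{L^2(dsdz)}\le C\lambda^{-1}\delta^{-3/2},\qquad\|q_1\|_{L^2(dsdz)}\le C\delta^{-1/2}.$$
We spread this force over the shell $\mathcal W=\{\delta<r<\delta+1/\lambda\}$, by means of
$$\psi|_{r=\delta}=\int_\delta^{\delta+1/\lambda}\big(\lambda\psi-(1-\lambda(r-\delta))\partial_r\psi\big)\,dr .$$
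Since $\lambda q=-i\partial_sq+iq_1$, an integration by parts in $s$ yields
$$\int q\,\psi|_{r=\delta}\,dsdz=\int_{\mathcal W}\Big(iq_1\psi+iq\,\partial_s\psi-(1-\lambda(r-\delta))\,q\,\partial_r\psi\Big)\,dsdzdr .$$
The right side has the form $\int_\Omega h_2\psi-\Sigma\cdot\nabla\psi$, where $h_2$ and $\Sigma$ vanish outside $\mathcal W$, $|h_2|\le C|q_1|$ and $|\Sigma|\le C|q|$. The shell has thickness $1/\lambda$, and $a\ge\delta^\alpha$ on it by \eqref{b}. Hence $\Sigma=\sqrt a\,\sigma$ with
$$\|\sigma\|^2\le C\lambda^{-3}\delta^{-3-\alpha}\to0,\qquad\|h_2\|^2\le C(\lambda\delta)^{-1}\to0,$$
uniformly in $t$. By \eqref{green} and \eqref{w1}, we have $\pt^2w-\Delta w=h+\dv(\sqrt a\,\sigma)$ in $\Omega$, with $\|h\|\to0$ uniformly in $t$. So Lemma \ref{comp} applies. The function $b$ does not depend on $T$, and \eqref{nodecay} follows.
\end{proof}

\begin{remark}
For any $a$ and $\eta$ satisfying Assumption \ref{Aa}, uniform stability of \eqref{P} is equivalent to (H), and hence does not depend on $f$ and $g$. Indeed, the proof of Theorem \ref{decay} uses \eqref{pinch} only through (H). Conversely, if (H) fails, there are solutions $v_k$ of \eqref{helm} with $|\tau_k|\to\infty$, $N=1$ and $D\to0$. Lemma \ref{comp} then applies to $w_k=e^{i\tau_kt}v_k$.
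\end{remark}

\begin{remark}
Two questions are left open. For coefficients satisfying \eqref{pinch} with $0<\alpha<2$, but not assumed layered, we only locate the critical $\beta$ in a strictly convex domain between $2+\alpha/2$ and $\min\{3,2+2\alpha/3\}$. We also do not decide the case $a\asymp d^\beta$, $\beta>3$, in domains which are not strictly convex.
\end{remark}

\section{Appendix: Geometric and analytic background}
Let $\nu$ be the inner unit normal of $\Gamma$ and $W=-d\nu$ the Weingarten map. Strict convexity means that $W$ is positive definite. For small $r_0$, the formula $x=y+r\nu(y)$ defines coordinates $(r,y)\in[0,r_0]\times\Gamma$, with $r=d(x)$ and $dx=J\,drdy$. Here $J=\det(I-rW)\asymp1$, and $\nabla_\Gamma\log J=O(r)$. Write a vector field in these coordinates as $X=X_\nu\partial_r+X_\Gamma$. Then
\begin{equation}\label{div}
\begin{gathered}
\dv X=\partial_rX_\nu+\dv_\Gamma X_\Gamma+\nabla\log J\cdot X,\\
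(\nabla v)_\nu=\partial_rv,\qquad(\nabla v)_\Gamma=(I+B)\nabla_\Gamma v,
\end{gathered}
\end{equation}
where $B=(I-rW)^{-2}-I=2rW+O(r^2)$. This expansion may be differentiated in $y$.

We use the Gaussian beam construction on the closed manifold $\Gamma$ in the following form.

\begin{thm}[\cite{Ra,BB}]\label{gauss}
Let $\gamma:[-1,T+1]\to\Gamma$ be a unit speed geodesic. Let $(s,z)$, with $z\in\R^{n-2}$ and $|z|<z_0$, be Fermi coordinates along it, so that the metric is $ds^2+dz^2+O(|z|^2)$. For small $z_0$ and $\ell\in(0,1/2)$, they are injective when $s$ ranges in an interval of length $4\ell$. There are a smooth complex symmetric matrix $M(s)$ with $\operatorname{Im}M>0$ and a smooth nonvanishing function $c_0(s)$ with the following property. Let $\chi\in C_c^\infty(\{|z|<z_0\})$ equal $1$ near $0$, and put
$$Z=e^{i\lambda s}Z_0,\qquad Z_0=\lambda^{(n-2)/4}c_0(s)\chi(z)e^{i\lambda M(s)z\cdot z/2}.$$
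Then, in $L^2(dz)$ and uniformly in $s$, the norm of $Z$ is $\asymp1$ as $\lambda\to\infty$, and
\begin{equation}\label{Zb}
(\Delta_\Gamma+\lambda^2)Z=O(\lambda^{1/2}),\qquad|z|^j\partial_s^k\partial_z^lZ_0=O(\lambda^{(|l|-j)/2})
\end{equation}
for all integers $j,k\ge0$ and multi-indices $l$. If $n=2$, there is no variable $z$ and $Z=e^{i\lambda s}$.
\end{thm}

The next statement is a consequence of the observability estimate of Duyckaerts, Zhang and Zuazua \cite{DZZ}. See also \cite[Theorem 3.9]{Zh}.

\begin{thm}\label{ucp}
There is $T_*=T_*(\Omega)$ with the following property. Let $T>T_*$, $q>n$ and $V\in L^\infty(0,T;L^q(\Omega))$. Suppose that $(v,\pt v)\in C([0,T];\HH)$, that $\pt^2v-\Delta v+Vv=0$, and that $v$ vanishes in a fixed neighbourhood of $\Gamma$ for all $t\in(0,T)$. Then $v=0$.
\end{thm}

\begin{lemma}[{\cite[Lemma 3.3]{LT}}]\label{LTlem}
Let $\mathsf p$ be continuous and strictly increasing on $[0,\infty)$ with $\mathsf p(0)=0$, and put $\mathcal R=I-(I+\mathsf p)^{-1}$. If $s_k\ge0$ and $s_{k+1}+\mathsf p(s_{k+1})\le s_k$, then $s_k\le S(k)$, where $S'+\mathcal R(S)=0$ and $S(0)=s_0$. Moreover, $S(t)\to0$ as $t\to\infty$.
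\end{lemma}

\begin{thebibliography}{99}
\bibitem{ACM} K. Ammari, M. M. Cavalcanti and S. Mansouri, \emph{Uniform stabilization for the semi-linear wave equation with nonlinear Kelvin-Voigt damping}, arXiv:2302.05667.
\bibitem{ACC} M. R. Astudillo Rojas, M. M. Cavalcanti, W. J. Corr\^ea, V. N. Domingos Cavalcanti, V. H. Gonzalez Martinez and A. Vicente, \emph{Exponential decay for the semilinear wave equation with localized Kelvin-Voigt damping}, arXiv:1909.10044.
\bibitem{BB} V. M. Babich and V. S. Buldyrev, \emph{Short-Wavelength Diffraction Theory: Asymptotic Methods}, Springer, 1991.
\bibitem{BLR} C. Bardos, G. Lebeau and J. Rauch, \emph{Sharp sufficient conditions for the observation, control, and stabilization of waves from the boundary}, SIAM J. Control Optim. 30 (1992), 1024--1065.
\bibitem{Bu} N. Burq, \emph{Decays for Kelvin-Voigt damped wave equations I: the black box perturbative method}, arXiv:1904.08318.
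\bibitem{BH} N. Burq and M. Hitrik, \emph{Energy decay for damped wave equations on partially rectangular domains}, Math. Res. Lett. 14 (2007), 35--47.
\bibitem{BS1} N. Burq and C. Sun, \emph{Decay for the Kelvin-Voigt damped wave equation: piecewise smooth damping}, arXiv:2007.12994.
\bibitem{BS2} N. Burq and C. Sun, \emph{Decay rates for Kelvin-Voigt damped wave equations II: the geometric control condition}, arXiv:2010.05614.
\bibitem{BZu} N. Burq and C. Zuily, \emph{Concentration of Laplace eigenfunctions and stabilization of weakly damped wave equation}, Comm. Math. Phys. 345 (2016), 1055--1076.
\bibitem{BZw} N. Burq and M. Zworski, \emph{Geometric control in the presence of a black box}, J. Amer. Math. Soc. 17 (2004), 443--471.
\bibitem{CDT} M. M. Cavalcanti, V. N. Domingos Cavalcanti and L. Tebou, \emph{Stabilization of the wave equation with localized compensating frictional and Kelvin-Voigt dissipating mechanisms}, Electron. J. Differential Equations (2017).
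\bibitem{CEL} I. Chueshov, M. Eller and I. Lasiecka, \emph{On the attractor for a semilinear wave equation with critical exponent and nonlinear boundary dissipation}, Comm. Partial Differential Equations 27 (2002), 1901--1951.
\bibitem{DK} K. Datchev and P. Kleinhenz, \emph{Sharp polynomial decay rates for the damped wave equation with H\"older-like damping}, arXiv:1908.05631.
\bibitem{DZZ} T. Duyckaerts, X. Zhang and E. Zuazua, \emph{On the optimality of the observability inequalities for parabolic and hyperbolic systems with potentials}, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire 25 (2008), 1--41.
\bibitem{HLZ} Z.-J. Han, Z. Liu and Q. Zhang, \emph{Sharp stability of a string with local degenerate Kelvin-Voigt damping}, arXiv:2111.09500.
\bibitem{LT} I. Lasiecka and D. Tataru, \emph{Uniform boundary stabilization of semilinear wave equations with nonlinear boundary damping}, Differential Integral Equations 6 (1993), 507--533.
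\bibitem{LeLe} M. L\'eautaud and N. Lerner, \emph{Energy decay for a locally undamped wave equation}, arXiv:1411.7271.
\bibitem{LL} K. Liu and Z. Liu, \emph{Exponential decay of energy of the Euler-Bernoulli beam with locally distributed Kelvin-Voigt damping}, SIAM J. Control Optim. 36 (1998), 1086--1098.
\bibitem{LR} K. Liu and B. Rao, \emph{Exponential stability for the wave equations with local Kelvin-Voigt damping}, Z. Angew. Math. Phys. 57 (2006), 419--432.
\bibitem{Ra} J. Ralston, \emph{Gaussian beams and the propagation of singularities}, in Studies in Partial Differential Equations, MAA Stud. Math. 23 (1982), 206--248.
\bibitem{Zh} X. Zhang, \emph{A unified controllability/observability theory for some stochastic and deterministic partial differential equations}, arXiv:1003.5819.
\bibitem{Zu} E. Zuazua, \emph{Exponential decay for the semilinear wave equation with locally distributed damping}, Comm. Partial Differential Equations 15 (1990), 205--235.
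\end{thebibliography}
\end{document}
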